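\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\To}{\rightrightarrows}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily ``Bigger conjugate'' functions via uniform boundedness}
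\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Borwein, Wang and Yao answered a question of Simons on ``bigger
conjugate'' (BC) functions by computing the conjugate of the partial
inf-convolution of two Fitzpatrick functions. Their computation depends on the
Simons--Z\u{a}linescu duality theorem and on several further results about
monotone operators.

We give a short proof of their main theorem that needs none of these. One
explicit convex function is shown to be lower semicontinuous by the uniform
boundedness principle, and the conjugate formulas follow by biconjugation.
The growth condition in the theorem is verified in one line, for an arbitrary
norm. We also give a short, self-contained variant of their second
counterexample.
\end{abstract}

\section{Introduction}

In what follows, $X$ denotes a reflexive Banach space over $\RR$. Its dual is
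$X^*$, and $\scal{x}{x^*}$ is the value of $x^*\in X^*$ at $x\in X$. The dual of
$X\times X^*$ is identified with $X^*\times X$, and vice versa.

An operator $A\colon X\To X^*$ has \emph{graph}
$\gra A:=\{(x,x^*)\mid x^*\in Ax\}$ and \emph{domain}
$\dom A:=\{x\mid Ax\neq\varnothing\}$. A pair $(x,x^*)$ is
\emph{monotonically related} to $\gra A$ when
\[
\scal{x-a}{x^*-a^*}\geq0,\qquad\forall (a,a^*)\in\gra A.
\]
One calls $A$ \emph{monotone} if all pairs in $\gra A$ have this property, and
\emph{maximally monotone} if, in addition, no other pair has it. If $\gra A$ is
a linear subspace, then $A$ is a \emph{linear relation}. When $A$ is at most
single-valued and $x\in\dom A$, we regard $Ax$ as an element of $X^*$. For
background, see \cite{Si2,Zal}.

Let $C\subseteq X$. The \emph{indicator function} $\iota_C$ equals $0$ on $C$
and $+\infty$ elsewhere, and
$\sigma_C(x^*):=\sup_{c\in C}\scal{c}{x^*}$ defines the \emph{support
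function}. The \emph{normal cone operator} $N_C$ is given by
\[
\gra N_C:=\{(x,x^*)\in C\times X^*\mid \scal{x}{x^*}=\sigma_C(x^*)\}.
\]
We put $\cone C:=\bigcup_{\lambda>0}\lambda C$ and write $B_X$ for the closed
unit ball. The \emph{conjugate} of a function $f$ on a Banach space $Z$ is
$f^*(z^*):=\sup_{z\in Z}\big(\scal{z}{z^*}-f(z)\big)$. A function
$f\colon Z\to\RX$ is \emph{proper} if $\dom f:=\{z\mid f(z)<+\infty\}$ is
nonempty. Finally, $(f\oplus g)(x,x^*):=f(x)+g(x^*)$ and $P_X(x,x^*):=x$.

\section{BC-functions}

Following Simons \cite{Si2}, a proper convex function
$F\colon X\times X^*\to\RX$ is called a \emph{BC-function} when
\[
F^*(x^*,x)\geq F(x,x^*)\geq\scal{x}{x^*},\qquad\forall(x,x^*)\in X\times X^*,
\]
and $\pos F$ stands for the set of pairs at which $F(x,x^*)=\scal{x}{x^*}$.
The \emph{Fitzpatrick function} \cite{Fitz} of an operator $A$ with nonempty
graph is the lower semicontinuous convex function
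\[
F_A(x,x^*):=\sup_{(a,a^*)\in\gra A}
\big(\scal{x}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}\big).
\]
The \emph{partial inf-convolution} of $F_1,F_2\colon X\times X^*\to\RX$ is
\[
(F_1\Box_2F_2)(x,x^*):=\inf_{u^*+v^*=x^*}\big(F_1(x,u^*)+F_2(x,v^*)\big).
\]

In the next two problems, $F_1$ and $F_2$ are lower semicontinuous
BC-functions, the sets $P_X\dom F_1$ and $P_X\dom F_2$ meet, and some
increasing $j\colon\RP\to\RP$ satisfies
\begin{equation}\label{e:growth}
\begin{aligned}
&(x,x^*)\in\pos F_1,\ \ (y,y^*)\in\pos F_2,\ \ x\neq y,\ \
\scal{x-y}{y^*}=\|x-y\|\,\|y^*\|\\
&\qquad\Rightarrow\quad
\|y^*\|\leq j\big(\|x\|+\|x^*+y^*\|+\|y\|+\|x-y\|\,\|y^*\|\big).
\end{aligned}
\end{equation}
These are the hypotheses of Simons' extension \cite[Theorem~34.3]{Si2} of the
sum theorem of Br\'ezis, Crandall and Pazy \cite{BCP}.

\begin{problem}[Simons {\cite[Problem~34.7]{Si2}}]\label{prob1}
Does each $(z,z^*)\in X\times X^*$ admit an $x^*\in X^*$ with
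\[
F_1^*(x^*,z)+F_2^*(z^*-x^*,z)\leq(F_1\Box_2F_2)^*(x^*,z)\,?
\]
\end{problem}

\begin{problem}[{\cite[Problem~2.2]{BBWY}}]\label{prob2}
Does each $(z,z^*)\in X\times X^*$ admit a $v^*\in X^*$ with
\[
F_1^*(v^*,z)+F_2^*(z^*-v^*,z)\leq(F_1\Box_2F_2)^*(z^*,z)\,?
\]
\end{problem}

Bauschke, Borwein, Wang and Yao \cite{BBWY} showed that both answers are
negative; see also the survey \cite{BY}. Their main theorem
\cite[Theorem~4.3]{BBWY} is Theorem~\ref{t:main} below, and theirs is the only
proof of it known to us. At its center is a formula for
$(F_A\Box_2F_{N_C})^*$. They obtain this from the Simons--Z\u{a}linescu theorem
\cite[Theorem~4.2]{SiZ}, a bivariate form of the Attouch--Br\'ezis theorem
\cite{AB}, after transferring the constraint qualification from the operators
to their Fitzpatrick functions by \cite[Lemma~5.8]{BWY3}. They also invoke
Rockafellar's theorem on the maximal monotonicity of subdifferentials,
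Fitzpatrick's theorem that $F_A$ is a BC-function, and the formula for $F_A^*$
in \cite[Proposition~5.5]{BWY3}.

We use none of these results. We start instead from the expected answer, whose
conjugate can be read off from the definitions, so that only its lower
semicontinuity is at issue. That follows from adding two inequalities and
applying the uniform boundedness principle. Both ingredients have precedents.
Biconjugation is how $F_A^*$ is found in \cite[Proposition~5.5]{BWY3}, and
deriving boundedness from a cone condition by the uniform boundedness principle
goes back at least to \cite{AB}. What makes the argument short here is that the
only sequence to be bounded has the form $(Ax_n)$, and monotonicity both bounds
it and identifies its limit.

Section~\ref{s:aux} lists the textbook facts on which we rely.
Theorem~\ref{t:main} is proved in Section~\ref{s:main}, where it is also applied
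to Problem~\ref{prob1}. Section~\ref{s:second} deals with Problem~\ref{prob2}.

\section{Auxiliary results}\label{s:aux}

Besides the Hahn--Banach separation theorem, we need three standard facts.

\begin{fact}[Fenchel--Moreau]\label{f:FM}
\emph{(See \cite[Theorem~2.3.3]{Zal}.)}
A proper lower semicontinuous convex function $f$ on a reflexive Banach space
satisfies $f^{**}=f$. In particular, $\sigma_C^*=\iota_C$ for each nonempty
closed convex set $C\subseteq X$.
\end{fact}

\begin{fact}[Uniform boundedness]\label{f:UB}
\emph{(See \cite[Chapter~2]{Bre}.)}
A sequence $(u_n^*)$ in $X^*$ is bounded provided that
$\sup_n|\scal{w}{u_n^*}|<+\infty$ for each $w\in X$.
\end{fact}

\begin{fact}[Weak compactness]\label{f:WC}
\emph{(See \cite[Chapter~3]{Bre}.)}
In a reflexive Banach space, bounded sequences have weakly convergent
subsequences, and each point has a nearest point in each nonempty closed convex
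set.
\end{fact}

\section{The main result}\label{s:main}

Two lemmas prepare the proof. The first is known \cite[Corollary~5.9]{BBBRW};
we prove it by separation.

\begin{lemma}\label{l:cone}
If $C\subseteq X$ is nonempty, closed and convex, then
\begin{equation}\label{e:cone}
F_{N_C}(x,x^*)=F_{N_C}^*(x^*,x)=\iota_C(x)+\sigma_C(x^*),
\qquad\forall(x,x^*)\in X\times X^*.
\end{equation}
Consequently, $F_{N_C}$ is a BC-function and $\pos F_{N_C}=\gra N_C$.
\end{lemma}

\begin{proof}
By definition, $F_{N_C}(x,x^*)$ is the supremum of
$\scal{c}{x^*}+\scal{x-c}{c^*}$ over $(c,c^*)\in\gra N_C$. If $x\in C$, the
second term is nonpositive and vanishes for $c^*=0$, so the supremum is
$\sigma_C(x^*)$. If $x\notin C$, take a point $c\in C$ nearest to $x$, and
separate $C$ from the open ball with center $x$ and radius $\|x-c\|$. This
gives $c^*\neq0$ with
\[
\sigma_C(c^*)\leq\scal{x}{c^*}-\|x-c\|\,\|c^*\|\leq\scal{c}{c^*}.
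\]
Thus $c^*\in N_C(c)$ and $\scal{x-c}{c^*}>0$, and the pairs $(c,kc^*)$,
$k\in\NN$, make the supremum infinite. So $F_{N_C}=\iota_C\oplus\sigma_C$. The
rest follows from $\iota_C^*=\sigma_C$, $\sigma_C^*=\iota_C$ and the
definitions.
\end{proof}

The second lemma is the heart of the proof.

\begin{lemma}\label{l:key}
Let $A\colon X\To X^*$ be an at most single-valued, maximally monotone linear
relation, and let $D\subseteq X$ be a closed convex set with
$\cone(\dom A-D)=X$. Then $(F_A+\iota_{D\times X^*})^*=H$, where
\[
H(x^*,x):=\begin{cases}
\scal{x}{Ax}+\sigma_D(x^*-Ax),&\text{if $x\in\dom A$;}\\
+\infty,&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The function $H$ is proper, since $D\neq\varnothing$ and $H(0,0)=0$. It is
convex, since $A$ is linear and the quadratic form $x\mapsto\scal{x}{Ax}$ is
nonnegative on $\dom A$. Substituting $x^*=Ax+w^*$, we find
\begin{align*}
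H^*(y,y^*)&=\sup_{x\in\dom A}\big(\scal{y}{Ax}+\scal{x}{y^*}-\scal{x}{Ax}\big)
+\sup_{w^*\in X^*}\big(\scal{y}{w^*}-\sigma_D(w^*)\big)\\
&=F_A(y,y^*)+\iota_D(y).
\end{align*}
By Fact~\ref{f:FM}, it remains to show that $H$ is lower semicontinuous.

Let $(x_n^*,x_n)\to(x^*,x)$ in norm, with $H(x_n^*,x_n)\leq\mu<+\infty$ for all
$n$. Then $x_n\in\dom A$. The definition of $H$ and the monotonicity of $A$
give, respectively,
\begin{align}
\scal{x_n-d}{Ax_n}&\leq\mu-\scal{d}{x_n^*},&&\forall d\in D,\label{e:one}\\
\scal{a-x_n}{Ax_n}&\leq\scal{a-x_n}{Aa},&&\forall a\in\dom A.\label{e:two}
\end{align}
Both right-hand sides converge as $n\to\infty$. Adding the two inequalities, we
see that $\sup_n\scal{a-d}{Ax_n}<+\infty$. Hence
$\sup_n\scal{w}{Ax_n}<+\infty$ for every $w\in\cone(\dom A-D)=X$. Applying
this to $\pm w$ and using Fact~\ref{f:UB}, we conclude that $(Ax_n)$ is
bounded.

Pass to a subsequence along which $Ax_n$ converges weakly to some $u^*$. Then
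$\scal{x_n}{Ax_n}\to\scal{x}{u^*}$. In the limit, \eqref{e:two} says that
$(x,u^*)$ is monotonically related to $\gra A$, so $x\in\dom A$ and $u^*=Ax$.
In the limit, \eqref{e:one} then reads $\scal{x}{Ax}+\scal{d}{x^*-Ax}\leq\mu$
for all $d\in D$. That is, $H(x^*,x)\leq\mu$.
\end{proof}

Here is the theorem of Bauschke, Borwein, Wang and Yao. Their
item~\ref{t:6} assumes that $X$ is a Hilbert space; we do not need this.

\begin{theorem}\label{t:main}
Suppose that $A\colon X\To X^*$ is an at most single-valued, maximally monotone
linear relation, that $C\subseteq X$ is bounded, closed, convex and different
from $\{0\}$, and that $\cone(\dom A-C)$ is a closed subspace of $X$. Suppose
also that $j\colon\RP\to\RP$ is increasing, with $j(\gamma)\geq\gamma$ for all
$\gamma\geq0$.
\begin{enumerate}
\item\label{t:1} Both $F_A$ and $F_{N_C}=\iota_C\oplus\sigma_C$ are
BC-functions.
\item\label{t:2} For all $x\in X$ and $x^*,y^*\in X^*$,
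\[
F_A^*(x^*,x)+F_{N_C}^*(y^*-x^*,x)
=\iota_{\gra A\cap(C\times X^*)}(x,x^*)+\scal{x}{x^*}+\sigma_C(y^*-x^*).
\]
\item\label{t:3} For all $x\in X$ and $x^*\in X^*$,
\[
(F_A\Box_2F_{N_C})^*(x^*,x)=\begin{cases}
\scal{x}{Ax}+\sigma_C(x^*-Ax),&\text{if $x\in C\cap\dom A$;}\\
+\infty,&\text{otherwise.}
\end{cases}
\]
\item\label{t:4} Some $z\in C\cap\dom A$ and $z^*\in X^*$ satisfy
$\sigma_C(z^*-Az)>0$.
\item\label{t:5} Whenever $z\in C\cap\dom A$ and $\sigma_C(z^*-Az)>0$,
\[
F_A^*(x^*,z)+F_{N_C}^*(z^*-x^*,z)>(F_A\Box_2F_{N_C})^*(x^*,z),
\qquad\forall x^*\in X^*.
\]
\item\label{t:6} Let $C=B_X$. If $(x,x^*)\in\pos F_A$,
$(y,y^*)\in\pos F_{N_C}$, $x\neq y$ and $\scal{x-y}{y^*}=\|x-y\|\,\|y^*\|$,
then
\[
\|y^*\|\leq\|x^*+y^*\|\leq j\big(\|x\|+\|x^*+y^*\|+\|y\|+\|x-y\|\,\|y^*\|\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The subspace $\cone(\dom A-C)$ contains $0$, so there is a point
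$z_0\in C\cap\dom A$. The subspace therefore contains $\dom A-z_0=\dom A$.
Moreover, $\dom A$ is dense (cf.\ \cite[Proposition~2.4]{BWY3}): if $w^*$
annihilates it, then $(0,w^*)$ is monotonically related to $\gra A$, whence
$w^*=A0=0$. Thus $\cone(\dom A-C)=X$, and Lemma~\ref{l:key} applies both to
$D=X$ and to $D=C$.

\ref{t:1}\&\ref{t:2}: Since $\sigma_X=\iota_{\{0\}}$, the choice $D=X$ gives
\begin{equation}\label{e:FAstar}
F_A^*(x^*,x)=\iota_{\gra A}(x,x^*)+\scal{x}{x^*}.
\end{equation}
By maximal monotonicity, the quantity
\[
\scal{x}{x^*}-F_A(x,x^*)=\inf_{a\in\dom A}\scal{x-a}{x^*-Aa}
\]
is zero on $\gra A$ and negative elsewhere. Together with \eqref{e:FAstar},
this shows that $F_A$ is a BC-function with $\pos F_A=\gra A$.
Lemma~\ref{l:cone} completes \ref{t:1}, and \ref{t:2} follows by adding
\eqref{e:FAstar} and \eqref{e:cone}.

\ref{t:3}: By \eqref{e:cone} and the definitions,
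\begin{align*}
(F_A\Box_2F_{N_C})^*(x^*,x)
&=\sup_{c\in C,\ u^*,v^*\in X^*}
\big(\scal{c}{x^*}+\scal{x}{u^*+v^*}-F_A(c,u^*)-\sigma_C(v^*)\big)\\
&=(F_A+\iota_{C\times X^*})^*(x^*,x)+\iota_C(x).
\end{align*}
Now use Lemma~\ref{l:key} with $D=C$.

\ref{t:4}: As $C$ contains a nonzero point, $\sigma_C(w^*)>0$ for some $w^*$.
Take $z=z_0$ and $z^*=Az_0+w^*$.

\ref{t:5}: The right-hand side is finite, by \ref{t:3} and the boundedness of
$C$. By \ref{t:2}, the left-hand side is $+\infty$ unless $x^*=Az$, and in that
case it exceeds the right-hand side by $\sigma_C(z^*-Az)>0$.

\ref{t:6}: We have $(x,x^*)\in\gra A$ and $(y,y^*)\in\gra N_{B_X}$. So
$\scal{x}{x^*}\geq0$, $\|y\|\leq1$ and $\scal{y}{y^*}=\|y^*\|$. With
$\rho:=1+\|x-y\|\geq\|x\|$, it follows that
\[
\rho\,\|y^*\|=\scal{y}{y^*}+\scal{x-y}{y^*}=\scal{x}{y^*}
\leq\scal{x}{x^*+y^*}\leq\rho\,\|x^*+y^*\|.
\]
This is the first inequality. The second holds because $j(\gamma)\geq\gamma$.
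\end{proof}

The answer to Problem~\ref{prob1} now follows as in \cite[Example~4.4]{BBWY},
but in every nonzero reflexive space.

\begin{example}\label{ex:one}
Let $X\neq\{0\}$, let $A$ be as in Theorem~\ref{t:main} (for instance, $A=0$),
and let $C=B_X$, so that $\cone(\dom A-C)=X$. Put $F_1=F_A$ and $F_2=F_{N_C}$.
Both functions are finite at $(0,0)$, and by \ref{t:1} and \ref{t:6} they
satisfy the hypotheses of Problem~\ref{prob1} with $j(\gamma)=\gamma$. For
$z=0$ and any $z^*\neq0$ we have $\sigma_C(z^*-Az)=\|z^*\|>0$. By \ref{t:5}, no
$x^*$ has the required property.
\end{example}

\section{A short resolution of Problem~\ref{prob2}}\label{s:second}

Problem~\ref{prob2} is settled in \cite[Example~5.2]{BBWY} by pairing a line
segment with the adjoint of an unbounded skew operator on $\ell^2$, whose
properties are taken from \cite{BWY7}. We follow the same design and arrive at
the same values $\frac12$ and $\frac18$. However, we use differentiation on a
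half-line, for which everything can be checked directly. (Differentiation on a
bounded interval is among the examples in \cite{BWY7}.)

\begin{example}\label{ex:two}
Let $X=X^*=L^2(0,\infty)$, and let $Au:=-u'$ on $\dom A:=H^1(0,\infty)$. For
$n\in\NN$ put $e_n(s):=\exp(-ns)$, and let $C:=\{te_1\mid0\leq t\leq1\}$. Set
$F_1:=F_{N_C}$ and $F_2:=F_A$.
\begin{enumerate}
\item\label{x:1} $F_1$ and $F_2$ are lower semicontinuous BC-functions, both
finite at $(0,0)$.
\item\label{x:2} Implication \eqref{e:growth} holds with $j(\gamma)=\gamma$.
\item\label{x:3} For every $v^*\in X^*$,
\[
F_1^*(v^*,0)+F_2^*(e_1-v^*,0)\geq\tfrac12>\tfrac18\geq(F_1\Box_2F_2)^*(e_1,0).
\]
\end{enumerate}
Thus the answer to Problem~\ref{prob2} is negative.
\end{example}

\begin{proof}
Note that $Ae_n=ne_n$ and $\scal{e_m}{e_n}=1/(m+n)$.

\ref{x:1}: The operator $A$ is monotone because $\scal{u}{Au}=\frac12u(0)^2$.
For $f\in X$, the function $u(s):=\int_0^\infty\exp(-r)f(s+r)\,dr$ lies in
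$\dom A$ and solves $u+Au=f$. If $(x,x^*)$ is monotonically related to
$\gra A$, the choice $f=x+x^*$ gives
$0\leq\scal{x-u}{x^*-Au}=-\|x-u\|^2$, so $(x,x^*)=(u,Au)$. Hence $A$ is
maximally monotone. By the proof of Theorem~\ref{t:main}\ref{t:1}, applied with
the unit ball, $F_A$ is a BC-function, $\pos F_A=\gra A$, and \eqref{e:FAstar}
holds. Lemma~\ref{l:cone} takes care of $F_1$.

\ref{x:2}: We use the classical estimate for Yosida approximations. Under the
premises of \eqref{e:growth}, $x\in C$ and $y^*=Ay$. In particular $Ax=x$, and
monotonicity gives
\[
\|x-y\|\,\|y^*\|=\scal{x-y}{Ay}\leq\scal{x-y}{Ax}\leq\|x-y\|\,\|x\|.
\]
Since $x\neq y$, we obtain $\|y^*\|\leq\|x\|$.

\ref{x:3}: By \eqref{e:cone} and \eqref{e:FAstar}, the sum on the left is
$+\infty$ unless $v^*=e_1$, and then it equals $\sigma_C(e_1)=\frac12$. For
$t\in[0,1]$ and $u^*\in X^*$, the point $(te_n,nte_n)\in\gra A$ shows that
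\[
F_A(te_1,u^*)\geq\frac{n}{n+1}\,t^2+t\scal{e_n}{u^*}-\frac{t^2}{2}.
\]
As $\|e_n\|\to0$, it follows that $F_A(te_1,u^*)\geq t^2/2$. Since
$F_1=\iota_C\oplus\sigma_C$ and $\sigma_C\geq0$, we conclude that
\[
(F_1\Box_2F_2)^*(e_1,0)\leq\max_{0\leq t\leq1}
\Big(\frac t2-\frac{t^2}{2}\Big)=\frac18.\qedhere
\]
\end{proof}

\begin{remark}
Example~\ref{ex:two} also shows that the assumption on $\cone(\dom A-C)$ cannot
be dropped from Theorem~\ref{t:main}\ref{t:3}, since that formula would give
the value $\frac12$ at $(e_1,0)$. In contrast, the boundedness of $C$ was used
only in item~\ref{t:5}.
\end{remark}

\end{document}
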